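# Rollout selection: rejection sampling without the density ratio under covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the target-to-source density ratio is known and at most $B$, rejection sampling turns $n$ labeled source examples into about $n/B$ labeled target examples, to which any learner can be applied. We show that its performance can be matched in polynomial time when the ratio is unknown and has no regularity. Our procedure, *rollout selection*, keeps a source example when doing so lowers the learner's risk on simulated tasks, with the rest of the training set filled by unlabeled target covariates. For every learner and bounded loss, it attains with $(1+o(1))Bk$ source labels the risk that the learner attains with $k$ target labels, on average over any samplable prior on tasks. The factor $B$ is optimal, including its leading constant. With additional unlabeled source data, the guarantee holds separately for all but an inverse-polynomial fraction of tasks, and it extends to pairs without overlap. The selected sample can even be made indistinguishable from a target sample by all algorithms with a given polynomial running time. If one-way functions exist, the exceptional tasks cannot be eliminated.

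## 1 Introduction

A learning algorithm is usually designed and analyzed for the distribution on which it will be tested. Under covariate shift, the labeled covariates instead have a source density $p$, the test covariates have a target density $q$, and only the conditional law of the response is shared [Shi00]. The original guarantee can then fail for statistical reasons, as when a misspecified model converges to the wrong projection. It can also fail for computational reasons, as when an algorithm built for Gaussian inputs is given other inputs.

One remedy addresses both failures. If $q/p\le B$, keep each source example with probability $q(x)/(Bp(x))$. The retained examples form an exact target sample, so every guarantee carries over with $n$ replaced by about $n/B$ [Zad04]. However, the ratio is rarely known, and in high dimensions it cannot be estimated without structural assumptions.

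Yamamoto and Wainwright [YW26] proposed the TILT objective in order to avoid estimating the ratio. Their theory concerns global minimizers of a least-squares criterion, and their neural network rate still depends on the smoothness of $v_\lambda=p/(p+\lambda q)$. They observe the optimal $n/B$ scaling in an experiment, and they leave general losses and tuning open. Behind these issues lies a broader question: *can an efficient procedure that knows nothing about the ratio do, for every learner, what rejection sampling does?*

We show that it can, provided that the source distribution is not tailored to the labeling rule, and that this proviso is necessary. The key point is that rejection sampling is just one way of deciding which examples to keep. We cannot run it, but we can simulate the law of its output, because the covariates that it keeps are target covariates. We can therefore compute its value from any intermediate state and improve on it one decision at a time.

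**Contributions.** First, Theorem 2 gives a black-box reduction from covariate-shift adaptation to ordinary learning. It covers any learner, including local optimization of a misspecified model, and any bounded loss. Its only assumption on $(p,q)$ is a bound on the ratio. Risk is averaged over a prior on labeling rules, from which the procedure must be able to sample.

Second, Theorem 4 gives a task-by-task guarantee for arbitrary source–target pairs. It implies that a single subsample, chosen without knowing the learner, the loss or the prior, can serve all of them (Corollary 5).

Third, Theorem 6 shows that the number of labels is optimal and that unlabeled target data are computationally necessary. It also shows that, if one-way functions exist, no efficient reduction works for every task.

**Organization.** Section 2 describes the procedure and its population identity. Section 3 gives the finite-sample guarantees, and Section 4 the lower bounds. Proofs are in the appendices.

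### 1.1 Related work

**Importance weighting and its alternatives.** Direct ratio estimation [SSK12] requires a model for the ratio. Doubly robust methods [LM25] require accurate pilot estimates of the ratio or the regression function. Adil and Błasiok [AB25] estimate target means efficiently when, for example, both distributions belong to a learnable family. Without structure, adaptation can require samples that grow with the domain size [BU12]. For well-specified kernel regression, Ma, Pathak and Wainwright [MPW23] obtain the $n/B$ scaling without weights, and they show that constrained least squares can miss it.

**Computation under a change of distribution.** Distribution-free PAC learners in the realizable setting tolerate bounded ratios directly [PGL18]. Arbitrary shifts can be handled given a reliable learner and permission to abstain [KK21]. For distribution-specific learners, existing results restrict either the new distribution, through a decomposition into simple pieces [BLST25], or the function class, through polynomial approximation [KSTV25]. We restrict neither, and instead average over tasks, as in [BFKL93]. This averaging is a probabilistic form of the independence of cause and mechanism, a common justification for the covariate-shift model [JS10, SJP+12].

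**Rollouts and indistinguishability.** Our basic step is the method of conditional expectations [ES73], in the form of rollout policy improvement [BTW97]. Random continuations also underlie data-poisoning attacks [MM17] and smoothed online learning [BDGR22, HHSY22]. Selecting data by its estimated effect on a trained model is used in practice [EFM24]. The repeated-play argument for Theorem 4 follows the tradition of regularity and uniform min–max theorems [TTV09, VZ13], and multicalibrated importance weights [GRSW22] are a related notion for tests of a single point. To our knowledge, these ideas have not previously yielded a ratio-free reduction for arbitrary learners.

## 2 Problem and method formulation

Let $P$ and $Q$ be the source and target covariate laws on $\mathcal X$, with densities $p$ and $q$. We write $\nu[u]=\int u\,d\nu$. A *task* $\theta$ specifies the conditional law of the label given the covariate. We observe i.i.d. covariates $x_1,\dots,x_n\sim P$, labeled independently according to an unknown task, together with $m$ independent unlabeled covariates from $Q$.

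A *learner* is any randomized map from finite labeled sequences to predictors $f$. The loss $\ell(\theta,f,x)$ takes values in $[0,1]$. Examples are the misclassification probability at $x$ and a rescaled squared error $(f(x)-f_\theta^*(x))^2$.

A *trial* $\mathsf T(\theta,S,x)$ simulates labels for a covariate sequence $S$ under $\theta$, runs the learner, and returns the loss at $x$. We assume that we can run trials and draw tasks from a prior $\pi$. Define
$$
L(\theta,S)=\mathbb E_{X\sim Q}\,\mathsf T(\theta,S,X),\qquad \Phi(S)=\mathbb E_{\theta\sim\pi}L(\theta,S),
$$
where the first expectation includes the randomness of the trial.

Our procedures choose a subsequence $\widehat S$ of the source covariates without looking at the labels, and then train on $\widehat S$ with its real labels. The expected target risk under task $\theta$ is therefore
$$
\mathcal R(\theta)=\mathbb E\,L(\theta,\widehat S),\qquad\text{so that}\qquad \pi[\mathcal R]=\mathbb E\,\Phi(\widehat S).
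$$

For $w:\mathcal X\to[0,1]$, let $Z_j^w$ be the sequence obtained from $j$ independent target covariates by keeping each $x$ with probability $w(x)$. Set
$$
R(\theta,w)=\mathbb E\,L(\theta,Z_n^w),\qquad R(w)=\mathbb E_{\theta\sim\pi}R(\theta,w).
$$
For a constant $\lambda\in(0,1]$, the quantity $R(\lambda)$ is the risk with $\mathrm{Bin}(n,\lambda)$ labeled target examples. When $p\ge\lambda q$, so that the ratio is at most $B=1/\lambda$, it is exactly the risk of rejection sampling with the true ratio.

### 2.1 Rollout selection

Write $\oplus$ for concatenation, and define the continuation risk
$$
V_i(S)=\mathbb E\,\Phi(S\oplus Z^\lambda_{n-i}).
$$
Starting from the empty sequence $S_0$, make one pass over the source covariates.

> **Rollout selection:**
> $$
> S_i=\begin{cases}S_{i-1}\oplus x_i&\text{if }g_i(x_i)>0,\\ S_{i-1}&\text{otherwise,}\end{cases}
> \qquad g_i(x):=V_i(S_{i-1})-V_i(S_{i-1}\oplus x).\tag{1}
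> $$

The output is $\widehat S=S_n$. Its risk satisfies an exact identity, in which $g^+$ and $g^-$ denote positive and negative parts.

**Proposition 1 (Population identity).** *For any learner, prior and pair $(p,q)$,*
$$
\mathbb E\,\Phi(S_n)=R(\lambda)-\sum_{i=1}^n\mathbb E\int\big\{g_i^+\,(p-\lambda q)+\lambda g_i^-\,q\big\}.\tag{2}
$$
*In particular, if $p\ge\lambda q$, then $\mathbb E\,\Phi(S_n)\le R(\lambda)$.*

See Appendix A for the proof. The identity has two notable features.

**The ratio is absent.** Rule (1) does not involve $P$. The same rule works for every source that dominates $\lambda Q$, however irregular.

**The correction can beat the true ratio.** The two terms in the integral are the gains from keeping helpful examples that rejection sampling would discard, and from discarding harmful examples that it would keep.

### 2.2 Sample-based procedure

Fix $\eta\in(0,1)$ and $\alpha\in[e^{-n},1)$, and set
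$$
\mu=(1-\eta)\lambda,\qquad r=\Big\lceil\frac{4\lambda n}{\eta^3}\Big\rceil,\qquad m_0=\Big\lceil\frac{n}{\eta\alpha}\Big\rceil,\qquad N=\Big\lceil\frac{n^2}{\eta^2\alpha^2}\Big\rceil .
$$
Split the target sample into a validation set $T_0$ of size $m_0$ and pools $T_1,\dots,T_n$ of size $r$.

A *rollout* at step $i$ draws $\theta\sim\pi$ and a uniform test point $X\in T_0$. It forms a sequence $Z$ by including, independently for each $j>i$ and with probability $\mu$, a uniform element of $T_j$. It returns
$$
\mathsf T(\theta,S_{i-1}\oplus Z,X)-\mathsf T(\theta,S_{i-1}\oplus x_i\oplus Z,X).
$$
We keep $x_i$ if the average of $N$ independent rollouts is positive.

## 3 Learning-theoretic guarantees

**Main risk bound.** The sample-based procedure retains the population guarantee up to arbitrarily small losses.

**Theorem 2 (Black-box adaptation).** *For any learner, any loss in $[0,1]$, any prior and any pair with $p\ge\lambda q$, the procedure of Section 2.2 satisfies*
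$$
\pi[\mathcal R]\le e^{3\eta}\big\{R\big((1-\eta)\lambda\big)+\alpha\big\}.\tag{3}
$$
*It uses the $n$ source examples, $m=O\big(\lambda n^2/\eta^3+n/(\eta\alpha)\big)$ unlabeled target covariates, and $O\big(n^3/(\eta\alpha)^2\big)$ trials.*

See Appendix B for the proof. We make three observations.

- Decreasing $\alpha$ costs no labels, so fast rates are preserved.
- The parameter $\lambda$ can be tuned without target labels. The validation bound in the proof (Lemma 8) holds for any way of choosing a subsequence, so runs with different $\lambda$ can be compared by their simulated risk on $T_0$.
- The source covariates need not be i.i.d. The proof only requires that the conditional law of each one, given its predecessors, dominate $\lambda Q$.

**Corollary 3 (Optimal label count).** *Suppose that a learner has average risk $R_k$ when given $k$ labeled target examples, and that $q/p\le B$. With $n=\lceil Bk/(1-\eta)^2\rceil$ source examples, rollout selection has average target risk at most*
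$$
e^{3\eta}\big(R_k+\alpha+e^{-\eta^2k/2}\big).
$$
*If trials and draws from $\pi$ take polynomial time, its running time is larger by a factor polynomial in $B$, $k$, $1/\eta$ and $1/\alpha$.*

Taking $\eta=k^{-1/3}$ gives $n=(1+o(1))Bk$.

As an example, Chen, Klivans and Meka [CKM21] learn noiseless, bias-free ReLU networks under $N(0,I_d)$ in time polynomial in $d$, when the network size, weight norms and accuracy are fixed. Their analysis relies on Gaussian inputs. For networks drawn from any efficiently samplable prior, Corollary 3 extends their result, for the squared error clipped at one, to every source that dominates $\lambda N(0,I_d)$ with $\lambda\ge1/\mathrm{poly}(d)$.

**Individual tasks and arbitrary pairs.** We now strengthen the average to a task-wise statement and remove the bound on the ratio. The target mass left uncovered by the source is
$$
\tau_\lambda=\int(q-p/\lambda)^+ .
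$$
It is at most $Q[1-v_\lambda]$, the mass that the criterion of [YW26] discounts. Its effect depends on how the learner reacts to losing part of the target. Suppose that, for some function $\mathsf r$ and some $\Lambda\in[0,n]$,
$$
R(\theta,\lambda a)\le\mathsf r(\theta)+\Lambda\,Q[1-a]\qquad\text{for all }\theta\text{ and all }a:\mathcal X\to[0,1].\tag{4}
$$
*Every* learner satisfies (4) with $\mathsf r(\theta)=R(\theta,\lambda)$ and $\Lambda=\lambda n$. Indeed, $Z_n^{\lambda a}$ and $Z_n^\lambda$ can be coupled to differ with probability at most $\lambda nQ[1-a]$.

**Theorem 4 (Task-wise guarantee).** *Assume (4), and let $\tau\in[0,1]$ and $\alpha\in(0,1)$. There is a selection procedure, with parameters $(\lambda,\Lambda,\tau,\alpha)$, such that for every source with $\tau_\lambda\le\tau$,*
$$
\mathbb E_{\theta\sim\pi}\big(\mathcal R(\theta)-\mathsf r(\theta)-\Lambda\tau\big)^+\le\alpha.\tag{5}
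$$
*It uses $n$ labeled source examples. The numbers of trials, unlabeled source covariates and unlabeled target covariates are polynomial in $n$ and $1/\alpha$.*

See Appendix C for the procedure and the proof. We record three consequences.

- **Most tasks.** For any learner and any source with $p\ge\lambda q$, we have $\mathcal R(\theta)\le R(\theta,\lambda)+\epsilon$ outside a set of tasks of prior mass at most $\alpha/\epsilon$.
- **Dependence and misspecified priors.** Let the actual task have any law $\rho\le e^I\pi$, which may depend on $P$. Taking $\alpha=\epsilon e^{-I}$ gives $\rho[\mathcal R]\le\rho[\mathsf r]+\Lambda\tau+\epsilon$. This multiplies the computation and unlabeled data by $e^{O(I)}$, but requires no further labels.
- **Poor overlap.** Suppose that the learner, trained on $j\le n$ examples from any law $Q'$, has $Q'$-risk at most $C(1+j)^{-b}$, where $b\in(0,1]$. Then (4) holds with $\mathsf r=C(\lambda n)^{-b}$ and $\Lambda=1$ (Appendix C.3). Least squares over sparse ReLU networks has this property for $\beta$-Hölder regression on $[0,1]^d$ with Gaussian noise, with $b=2\beta/(2\beta+d)$ and $C=O(\log^3n)$ [Sch20]. For most tasks, the target risk is then $O\big((\lambda n)^{-2\beta/(2\beta+d)}\log^3n+\tau\big)$, with no smoothness condition on $v_\lambda$.

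**One subsample for all efficient analyses.** The learner and the prior need not be known at the time of selection.

**Corollary 5 (Pseudo-rejection sampling).** *Let $p\ge\lambda q$, and let $\psi_1,\dots,\psi_K$ be randomized $[0,1]$-valued tests of a covariate sequence, which may draw fresh target covariates. Using $\mathrm{poly}(n,K,1/\epsilon)$ test evaluations and unlabeled covariates from both domains, one can select $\widehat S$ from the $n$ source examples so that*
$$
\max_{l\le K}\big|\mathbb E\psi_l(\widehat S)-\mathbb E\psi_l(Z_n^\lambda)\big|\le\epsilon .
$$

For problems of size $d$, take the tests to be the first $d$ programs, each stopped after $t(d)$ steps for a polynomial $t$. Every fixed algorithm with that running time is on the list for all large $d$. Such an algorithm may draw a task from a prior of its own, label the sample, train a model and evaluate it. Hence a single polynomial-time rule reproduces the effect of rejection sampling for all priors, learners and losses that fit within the time bound.

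## 4 Lower bounds

The next result concerns three ingredients of the guarantees: the source labels, the target covariates, and the averaging over tasks.

**Theorem 6.**

**(a) Labels.** *Let $P=\lambda Q+(1-\lambda)\delta_{x_0}$, where the label law at $x_0$ is the same for all tasks. For every adaptation procedure, even one that knows $P$, there is a learner with access to unlabeled target data for which $R(\theta,\lambda)$ equals the risk of that procedure for every $\theta$. The construction preserves polynomial running time.*

**(b) Target covariates.** *For every $k$ and $\epsilon>0$, there is a random choice of a learner and a pair with $p\ge q/2$, such that $R_k\le\epsilon$ and the following holds. Every selection procedure that uses $m<k$ target covariates and accesses the learner through $t$ trials has expected risk at least $1-(t+1)2^{m-k}$.*

**(c) Exceptional tasks.** *Let $\gamma\le1/4$ be a power of $1/2$, and suppose that one-way functions exist. There is an efficiently samplable family of noiseless binary tasks on $\{0,1\}^d$, with $Q$ uniform, each paired with a source $P\ge Q/2$. On average over the family:*

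- *the constant predictor given by a majority vote of $k$ target labels has error at most $\gamma+e^{-k/8}+o(1)$;*
- *every polynomial-time adaptation procedure has error at least $1/2-o(1)$.*

*In the random-oracle model, with $M$ sources and task laws $\rho\le M\pi$, the error is unconditionally at least $1/2-t/M-o(1)$ for procedures that use polynomially many samples and $t$ oracle queries.*

See Appendix D for the proof.

Part (a) is a reduction in the direction opposite to Theorem 2. Together, they show that the worst source with ratio bound $B$ multiplies the required number of labels by $(1+o(1))B$, both with and without computational constraints. Part (c) shows that the exponential cost in $I$ following Theorem 4 is unavoidable for black-box methods.

## 5 Discussion

Rollout selection transfers guarantees proved without covariate shift to the shifted problem, at the same label cost as knowing the density ratio. The complexity of the ratio plays no role. The obstacle to efficient adaptation is dependence between the source distribution and the labeling rule.

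The results have several limitations. They concern average or typical tasks, whereas the bounds in [YW26] hold for each regression function in a class. By Theorem 6(c), efficient worst-case guarantees must use properties of the particular class or learner. Theorem 2 needs a simulator, and Corollary 5 dispenses with it only at a cost exponential in the description length of the prior and learner. The running times are large polynomials, and we have not tested practical approximations. Finally, Theorem 2 uses quadratically many target covariates, while Theorem 6(b) requires only linearly many. We leave this gap open.

## Appendix A. Proof of Proposition 1

Conditioning on the first of the $n-i+1$ remaining target draws gives
$$
V_{i-1}(S_{i-1})=V_i(S_{i-1})-\lambda Q[g_i].
$$
Rule (1) gives $V_i(S_i)=V_i(S_{i-1})-g_i^+(x_i)$. Since $x_i$ is independent of $S_{i-1}$,
$$
\mathbb E\big[V_i(S_i)-V_{i-1}(S_{i-1})\big]=\mathbb E\big[\lambda Q[g_i]-P[g_i^+]\big].
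$$
Write $g_i=g_i^+-g_i^-$ and sum over $i$. Since $V_0(S_0)=R(\lambda)$ and $V_n=\Phi$, this yields (2). ∎

## Appendix B. Proof of Theorem 2

**Notation.** Let $\widehat\Phi$ be the version of $\Phi$ with the test point drawn from $T_0$, and let $\widehat Q_i$ be the empirical law of $T_i$. With $Z$ the sequence formed by a rollout at step $i$, define, conditionally on the target data,
$$
\widehat V_i(S)=\alpha+\mathbb E_Z\widehat\Phi(S\oplus Z)\in[\alpha,2],
\qquad
u_{i,S}(x)=\frac{\big(\widehat V_i(S)-\widehat V_i(S\oplus x)\big)^+}{\widehat V_i(S)}\in\Big[0,\frac1{1+\alpha}\Big].
$$
Among the target data, $\widehat V_i$ depends only on $T_0$ and $T_{i+1},\dots,T_n$.

**Roadmap.** Early decisions use the later pools, so $T_i$ is no longer a fresh sample at step $i$. We therefore make no attempt to show that $\widehat V_i$ approximates $V_i$. Instead, we follow the empirical value forward in time and record a correction factor at each step. We bound the product of these factors by integrating out the pools one at a time. Hölder's inequality combines the two bounds.

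### B.1 Main argument

We use two lemmas, proved in Appendix B.2.

**Lemma 7 (One pool).** *Let $s=\eta^2r/\lambda$. For any fixed $u:\mathcal X\to[0,1]$,*
$$
\mathbb E\Big(\frac{1-\lambda Q[u]}{1-\mu\widehat Q_i[u]}\Big)^s\le2.
$$

**Lemma 8 (Validation).** *For any subsequence $\widehat S$ of the source covariates, chosen in any manner,*
$$
\mathbb E\,\Phi(\widehat S)\le e^\eta\big(\mathbb E\,\widehat\Phi(\widehat S)+\alpha\big).
$$

Let $\mathcal F_i$ be generated by all the target data, by $x_1,\dots,x_i$, and by the rollouts through step $i$. Put
$$
u_i=u_{i,S_{i-1}},\qquad \varrho_i=\frac{1-\lambda Q[u_i]}{1-\mu\widehat Q_i[u_i]},\qquad \Pi=\prod_{i=1}^n\varrho_i,\qquad W=\widehat V_n(S_n).
$$
Each $\varrho_i$ is positive and $\mathcal F_{i-1}$-measurable.

*Step 1: the forward bound.* Each rollout lies in $[-1,1]$ and is conditionally unbiased for $\widehat V_i(S_{i-1})-\widehat V_i(S_{i-1}\oplus x_i)$. A wrong decision costs at most the absolute error of the rollout average. The expected cost is thus at most $N^{-1/2}\le\eta\alpha/n$.

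A correct decision would give expected value $\widehat V_i(S_{i-1})(1-P[u_i])$, which is at least $\alpha$. Using $p\ge\lambda q$, we obtain
$$
\mathbb E[\widehat V_i(S_i)\mid\mathcal F_{i-1}]\le(1+\eta/n)\,\widehat V_i(S_{i-1})\,(1-\lambda Q[u_i]).
$$
On the other hand, conditioning on the contribution of pool $i$ to a rollout gives
$$
\widehat V_{i-1}(S_{i-1})=(1-\mu)\widehat V_i(S_{i-1})+\mu\,\widehat Q_i\big[\widehat V_i(S_{i-1}\oplus\cdot)\big]\ge\widehat V_i(S_{i-1})\,(1-\mu\widehat Q_i[u_i]).
$$
Consequently,
$$
\mathbb E[\widehat V_i(S_i)\mid\mathcal F_{i-1}]\le(1+\eta/n)\,\varrho_i\,\widehat V_{i-1}(S_{i-1}).
$$
A rollout takes at most one point from each of the independent pools, so $\mathbb E\widehat V_0(S_0)=R(\mu)+\alpha$. Dividing by $\varrho_1\cdots\varrho_i$ and iterating gives
$$
\mathbb E[W/\Pi]\le A:=e^\eta\big(R(\mu)+\alpha\big).\tag{6}
$$

*Step 2: the correction factors.* For a fixed set $\sigma\subseteq\{1,\dots,n\}$, let $\varrho_i^\sigma$ be the factor obtained by replacing $S_{i-1}$ with $(x_j)_{j\in\sigma,\,j<i}$. Given the source covariates and $T_0$, this factor depends only on $T_i,\dots,T_n$. Moreover, the function $u$ that defines it does not depend on $T_i$.

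Integrate out $T_1$, then $T_2$, and so on, applying Lemma 7 each time. This gives $\mathbb E\prod_i(\varrho_i^\sigma)^s\le2^n$. The set actually selected is one of $2^n$ possibilities, and so
$$
\mathbb E\,\Pi^s\le4^n.\tag{7}
$$

*Step 3: combining the bounds.* By Hölder's inequality, the bound $W\le2$, and (6)–(7),
$$
\mathbb EW\le\big(\mathbb E[W/\Pi]\big)^{\frac s{s+1}}\big(\mathbb E[W\Pi^s]\big)^{\frac1{s+1}}\le A\Big(\frac{2\cdot4^n}{A}\Big)^{\frac1{s+1}}.
$$
Since $A\ge\alpha\ge e^{-n}$, we have $2\cdot4^n/A\le e^{4n}$. Our choice of $r$ gives $s\ge4n/\eta$, so $\mathbb EW\le e^\eta A$. Finally, $W=\widehat\Phi(S_n)+\alpha$, and Lemma 8 yields (3).

The procedure uses $m=nr+m_0$ target covariates and $2nN$ trials. ∎

### B.2 Proofs of the lemmas

Both proofs use the following consequence of convexity: for a random variable $\xi\in[0,1]$ and any real $c$,
$$
\mathbb Ee^{c\xi}\le\exp\big((e^c-1)\mathbb E\xi\big).\tag{8}
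$$

*Proof of Lemma 7.* Let $Y=\mu\widehat Q_i[u]-\lambda Q[u]$. The ratio equals $1+Y/(1-\mu\widehat Q_i[u])$, and the denominator is at least $1-\mu\ge\eta$. Its $s$-th power is therefore at most $1+e^{sY/\eta}$. With $c=\eta(1-\eta)$, we have
$$
sY/\eta=c\sum_{x\in T_i}u(x)-\eta rQ[u].
$$
Since $e^c-1\le c/(1-c)\le\eta$, inequality (8) gives $\mathbb Ee^{sY/\eta}\le1$. ∎

*Proof of Lemma 8.* Condition on the source covariates. For each fixed subsequence $S$, the quantity $\widehat\Phi(S)$ is an average of $m_0$ independent variables in $[0,1]$ with mean $\Phi(S)$. By (8),
$$
\mathbb E\exp\Big(m_0\big\{(1-e^{-\eta})\Phi(S)-\eta\widehat\Phi(S)\big\}\Big)\le1.
$$
Summing over the $2^n$ subsequences and applying Jensen's inequality gives
$$
(1-e^{-\eta})\,\mathbb E\Phi(\widehat S)\le\eta\,\mathbb E\widehat\Phi(\widehat S)+n/m_0.
$$
The claim follows from $1-e^{-\eta}\ge\eta e^{-\eta}$ and $n/m_0\le\eta\alpha$. ∎

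### B.3 Proof of Corollary 3

Extend the learner to all sample sizes by letting it use its first $k$ examples, with an arbitrary output if there are fewer. Take $\lambda=1/B$, so that $k\le(1-\eta)\mu n$. The Chernoff bound gives
$$
R(\mu)\le R_k+\mathbb P\big(\mathrm{Bin}(n,\mu)<k\big)\le R_k+e^{-\eta^2k/2}.
$$
Now apply Theorem 2. ∎

## Appendix C. Proof of Theorem 4

Let $a^*=\min\{1,p/(\lambda q)\}$, with $a^*=1$ where $q=0$. Then
$$
p\ge\lambda a^*q,\qquad Q[1-a^*]=\tau_\lambda\le\tau.\tag{9}
$$

**Roadmap.** Ideally, the rollouts would use the covered part $a^*Q$ of the target, and the prior would concentrate on the tasks that we serve poorly. Neither is known. We repeat the selection on unlabeled source data and adjust two weight functions, one on covariates and one on tasks, by pointwise online gradient ascent. The covariate weights need only have small regret against $a^*$. They need not approximate it.

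### C.1 The procedure

Set $J=\lceil(5n/\alpha)^2\rceil$ and $\zeta=1/(2n\sqrt J)$, and start from $a_1\equiv1$ and $c_1\equiv1$. Round $j=1,\dots,J$ has three steps.

**Selection.** Define
$$
\Phi_j(S)=\mathbb E_{\theta\sim\pi}[c_j(\theta)L(\theta,S)],\qquad V_{j,i}(S)=\mathbb E\,\Phi_j(S\oplus Z_{n-i}^{\lambda a_j}).
$$
Apply rule (1) with these values to a fresh block of $n$ source covariates. Estimate each gain by the average of $J$ independent rollouts, each of which uses fresh target covariates and is multiplied by $c_j(\theta)$. Denote the selected sequences by $S_{j,i}$ and the exact gain functions by $g_{j,i}$.

**Feedback.** Draw independently $X\sim Q$, $Z\sim Z_n^{\lambda a_j}$, $\theta'\sim\pi$ and a uniform index $i\in\{1,\dots,n\}$. Then draw a fresh $Z'\sim Z_{n-i}^{\lambda a_j}$. Store these along with fresh random seeds for the trials. They determine the functions
$$
\begin{aligned}
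\widehat D_j(\theta)&=\mathsf T(\theta,S_{j,n},X)-\mathsf T(\theta,Z,X)+\Lambda\big(1-a_j(X)-\tau\big),\\
\widehat E_j(x)&=c_j(\theta')\Big\{\Lambda-\lambda n\big[\mathsf T(\theta',S_{j,i-1}\oplus Z',X)-\mathsf T(\theta',S_{j,i-1}\oplus x\oplus Z',X)\big]\Big\}.
\end{aligned}
$$
Both are bounded by $2n$ in absolute value.

**Update.** Let $c_{j+1}$ and $a_{j+1}$ be the pointwise projections of $c_j+\zeta\widehat D_j$ and $a_j+\zeta\widehat E_j$ onto $[0,1]$.

One round $j^*$, chosen uniformly in advance, uses the covariates of the labeled sample as its source block. The other rounds use unlabeled source covariates. The output is $\widehat S=S_{j^*,n}$.

We also store the numbers $a_j(X)$ and $c_j(\theta')$. Evaluating either weight function at a new argument then takes at most $2J$ trials, with no recursion. A rollout needs at most $n+1$ such evaluations, so the total cost is $O(n^2J^3)$ trials.

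### C.2 Main argument

Write $\mathbb E_j$ for expectation given the rounds before $j$, and set
$$
\mathcal R_j(\theta)=\mathbb E_jL(\theta,S_{j,n}),\qquad G_j(x)=\lambda\sum_{i=1}^n\mathbb E_jg_{j,i}(x).
$$
All source blocks have the same law and no real label is used, so $j^*$ is independent of the process. Hence
$$
\mathcal R(\theta)=\frac1J\sum_{j=1}^J\mathbb E\,\mathcal R_j(\theta).
$$

As in Appendix A, and allowing for Monte Carlo error as in Appendix B.1, the conditional mean of $V_{j,i}(S_{j,i})-V_{j,i-1}(S_{j,i-1})$ is at most
$$
\lambda Q[a_jg_{j,i}]-P[g_{j,i}^+]+J^{-1/2}.
$$
By (9), $P[g_{j,i}^+]\ge\lambda Q[a^*g_{j,i}]$. Summing over $i$ gives
$$
\pi\big[c_j\{\mathcal R_j-R(\cdot,\lambda a_j)\}\big]\le Q[(a_j-a^*)G_j]+n/\sqrt J.\tag{10}
$$

The conditional means of the feedback functions are
$$
D_j:=\mathbb E_j\widehat D_j=\mathcal R_j-R(\cdot,\lambda a_j)+\Lambda\big(Q[1-a_j]-\tau\big),\qquad
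E_j:=\mathbb E_j\widehat E_j=\Lambda\pi[c_j]-G_j.
$$
By (9), $Q[1-a_j]-\tau\le Q[a^*-a_j]$. Thus (10) implies
$$
\pi[c_jD_j]\le Q[(a^*-a_j)E_j]+n/\sqrt J,\tag{11}
$$
while assumption (4) implies
$$
D_j\ge\mathcal R_j-\mathsf r-\Lambda\tau.\tag{12}
$$

We next use the standard regret bound [Zin03]. Suppose that $z_{j+1}$ is the projection of $z_j+\zeta d_j$ onto $[0,1]$, with $|d_j|\le2n$. For every $z\in[0,1]$,
$$
(z_{j+1}-z)^2\le(z_j-z)^2-2\zeta d_j(z-z_j)+4n^2\zeta^2.
$$
Summing over $j$ gives $J^{-1}\sum_jd_j(z-z_j)\le2n/\sqrt J$.

Apply this bound at every $x$ with comparator $a^*(x)$, and at every $\theta$ with comparator
$$
c^*(\theta)=\mathbf 1\{\mathcal R(\theta)>\mathsf r(\theta)+\Lambda\tau\}.
$$
Both comparators are nonrandom, and $(a_j,c_j)$ is determined before round $j$. Integrating and taking expectations therefore gives
$$
\frac1J\sum_j\mathbb E\,Q[(a^*-a_j)E_j]\le\frac{2n}{\sqrt J},\qquad
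\frac1J\sum_j\mathbb E\,\pi[(c^*-c_j)D_j]\le\frac{2n}{\sqrt J}.\tag{13}
$$
Combining (11)–(13), we conclude that
$$
\pi\big[(\mathcal R-\mathsf r-\Lambda\tau)^+\big]\le\frac1J\sum_j\mathbb E\,\pi[c^*D_j]\le\frac{5n}{\sqrt J}\le\alpha.\qquad∎
$$

### C.3 Proofs of the consequences

*Poor overlap.* Let $\bar a=Q[a]$. The case $\bar a=0$ is trivial. Otherwise, $Z_n^{\lambda a}$ consists of $U\sim\mathrm{Bin}(n,\lambda\bar a)$ independent draws from $aQ/\bar a$. Split the target risk according to $Q=aQ+(1-a)Q$. Jensen's inequality and the bound $\mathbb E(1+U)^{-1}\le1/(\lambda n\bar a)$ give
$$
R(\theta,\lambda a)\le\bar aC\,\mathbb E(1+U)^{-b}+Q[1-a]\le C(\lambda n)^{-b}+Q[1-a].\qquad∎
$$

*Proof of Corollary 5.* The proof of Theorem 4 uses only that trials lie in $[0,1]$ and have mean $L(\theta,S)$. Take as the tasks the $2K$ tests $\psi_l$ and $1-\psi_l$, with the uniform prior, and include any fresh target draws in the random seed. Apply the theorem with
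$$
\mathsf r=R(\cdot,\lambda),\qquad\Lambda=\lambda n,\qquad\tau=0,\qquad\alpha=\epsilon/(2K).
$$
Each of the $2K$ positive parts in (5) is then at most $\epsilon$. ∎

## Appendix D. Proof of Theorem 6

### D.1 Part (a)

Given $\mathrm{Bin}(n,\lambda)$ labeled target examples, place them at uniformly random positions among $n$ slots. Fill the other slots with $x_0$ and simulated labels. The result has exactly the law of the labeled source sample. Running the adaptation procedure on it defines the required learner. ∎

### D.2 Part (b)

Let $\mathcal X$ have even size at least $k^2/\epsilon$, and let $G$ be a uniformly random half of it. Let $P$ be uniform on $\mathcal X$ and $Q$ uniform on $G$. The learner returns a predictor of loss zero if its first $k$ covariates are distinct elements of $G$, and a predictor of loss one otherwise. Then $R_k\le k^2/|\mathcal X|\le\epsilon$.

Condition on both samples and on the procedure's randomness, and consider its execution when every trial returns one. This execution determines $t$ queried sequences and one output sequence.

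Any of these sequences that begins with $k$ distinct points has, among them, at least $k-m$ points outside the target sample. The source sample is independent of $G$. Given the target sample, $G$ is uniform among the halves that contain it. Hence these points all lie in $G$ with probability at most $2^{m-k}$.

By a union bound, outside an event of probability $(t+1)2^{m-k}$, the actual execution agrees with this one and its output has loss one. ∎

### D.3 Part (c)

If one-way functions exist, then so do pseudorandom functions [GGM86, HILL99]. That is, there are polynomial-time functions
$$
h_\kappa:\{0,1\}^d\to\{1,\dots,1/\gamma\},\qquad \kappa\in\{0,1\}^d,
$$
such that no polynomial-time oracle algorithm distinguishes $h_\kappa$, for uniform $\kappa$, from a uniformly random function with non-negligible advantage.

A task is a uniform pair $(\kappa,b)$ with $b\in\{0,1\}$. Its label at $x$ is
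$$
b+u(x)\pmod 2,\qquad\text{where } u(x)=\mathbf 1\{h_\kappa(x)=1\}.
$$
To sample the source $P_\kappa$, toss a fair coin $c\in\{0,1\}$ and draw $d$ uniform points. Return the first point with $u(x)=c$, or the last point if there is none. Considering only the first draw shows that $P_\kappa\ge Q/2$.

The entire experiment, including the evaluation of the final predictor at a fresh target point, can be run in polynomial time with oracle access to $h_\kappa$. We may therefore replace $h_\kappa$ by a random function, changing the error probability by $o(1)$. Polynomially many uniform points collide with probability $o(1)$. So we may further treat all evaluations of $u$ as independent $\mathrm{Ber}(\gamma)$ variables that are independent of the points.

In this experiment, the majority of $k$ target labels differs from $b$ with probability at most $e^{-k/8}$, by Hoeffding's inequality. This proves the first claim.

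For the second claim, outside an event of probability $n(1-\gamma)^d=o(1)$, every source label equals $b+c\pmod2$ for its own fair coin $c$. Replacing the labels by these values makes all the data independent of $b$. The test label is then a fair coin independent of the prediction, so the error is $1/2-o(1)$.

Finally, let $h_1,\dots,h_M$ be independent random functions, which the procedure and its predictor may query $t$ times in total. Given $\kappa$, the task law satisfies $\rho\le M\pi$. Generate the data using an independent random function in place of $h_\kappa$. This experiment can be coupled with the original one until the procedure queries key $\kappa$. In the modified experiment, $\kappa$ is independent of everything that the procedure sees, so such a query occurs with probability at most $t/M$. The preceding argument then gives error at least $1/2-t/M-o(1)$. ∎
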